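# Guarded Bayes-Assisted Conformal Prediction: The Optimal Price of Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayes-assisted conformal prediction uses a prior to shorten prediction sets without affecting their coverage. Ashouritaklimi, Cortinovis and Caron (2026) showed that, under a power-law prior, the Bayes-assisted score reverts to the Distance-To-Average (DTA) score as the residual mean diverges. We strengthen this limit theorem in three ways. First, we bound the distance between the two prediction sets for every sample and every prior, and characterise the priors that revert. Second, we introduce a *guarded* score that preserves coverage and reversion, and whose set is at most $1+O(\varepsilon+1/n)$ times as wide as the DTA set on every calibration sample of size $n$. If $\varepsilon\to0$ and $n^{3/4}\varepsilon\to\infty$, it retains asymptotically all of the gain that the prior provides on Gaussian residuals. Third, we prove that this threshold is sharp: no valid procedure whose relative excess width is $o(n^{-3/4})$ retains a positive fraction of that gain. Without the guard, the heavy-tailed scores lose order $n^{-1/2}$ on skewed residuals.

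## 1 Introduction

Conformal prediction (Vovk et al., 2005) turns any nonconformity score into a prediction set with finite-sample coverage. The score determines the width of the set. In the Bayes-assisted approach it is derived from a Bayesian working model (BWM), and the resulting sets are optimal on average over the prior (Hoff, 2023). They can be very wide when the prior is wrong (Bersson and Hoff, 2024).

Ashouritaklimi et al. (2026), henceforth ACC, address this with their RoBAS scores. Their main theorem concerns a Gaussian BWM for the residuals of a fixed predictor, with a heavy-tailed prior on the mean. As the residual mean diverges, the score converges pointwise to a monotone function of the DTA score, which uses no prior.

This leaves open how much width the prior can cost on a given dataset. The question matters because the benefit is small. We show that RoBAS gains order $1/n$ over DTA on centred Gaussian residuals, but loses order $n^{-1/2}$ on skewed residuals with a slight bias.

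We therefore add a guard to the score. The guard is a window, slightly wider than the DTA interval, outside which all points are rejected. It follows the prior only as far as the order statistics of the sample show that doing so costs little width.

Our contributions are the following.

- We prove a finite-sample version of the theorem of ACC for prediction sets and arbitrary priors, with a necessary and sufficient condition for reversion (Theorem 1).
- We construct a score whose width is controlled on every dataset and which keeps the Bayesian gain (Theorem 6).
- We prove a matching lower bound over all valid procedures, conformal or not (Theorem 7).

## 2 Background

### 2.1 Conformal Prediction on Residuals

We work on the residual scale. Let $\mathbf r=(r_1,\dots,r_n)$, $n\ge2$, be the calibration residuals, with mean $\bar r$. Put $N=n+1$ and $k=\lfloor\alpha N\rfloor$, and assume $1\le k\le n$. For a candidate residual $y$, let $\mathbf z=\mathbf z(y)=(r_1,\dots,r_n,y)$, with mean $\bar z$ and deviations $e_i=z_i-\bar z$.

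A *score* is a measurable, permutation-equivariant map $\mathbf z\mapsto(S_1,\dots,S_N)$. Index $i$ is *accepted* if at least $k+1$ indices $j$ have $S_j\ge S_i$, and is *rejected* otherwise. The conformal set consists of the $y$ for which index $N$ is accepted. At most $k$ indices are rejected, so under exchangeability the coverage is at least $1-k/N\ge1-\alpha$. It equals $1-k/N$ if exactly $k$ indices are rejected almost surely.

### 2.2 The DTA Set

The DTA score is equivalent to $S_i=|e_i|$. Its conformal set is an interval $D=[d_-,d_+]$. We write $|A|$ for the Lebesgue measure of a set $A$, and measure its distance from $D$ by
$$\operatorname{gap}(A)=\inf\{\eta\ge0:\ [d_-+\eta,\,d_+-\eta]\subseteq A\subseteq[d_--\eta,\,d_++\eta]\}.$$
In particular, $\big||A|-|D|\big|\le2\operatorname{gap}(A)$.

### 2.3 Bayes-Assisted Conformal Prediction

Consider the BWM $R_i\mid\theta\sim\mathcal N(\theta,\sigma^2)$, $\theta\sim\pi$. The Bayes-assisted score is $S_i=-p(z_i\mid\mathbf z_{-i})$, the negative leave-one-out predictive density. Let $\varphi(\cdot\,;\mu,s^2)$ be the normal density, put $v=\sigma/\sqrt n$, and define
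$$f(x)=\int\varphi(x;\theta,v^2)\,\pi(d\theta),\qquad b(x)=\mathbb E[\theta\mid\bar r=x]-x=v^2(\log f)'(x).$$
The prior may be any nonzero measure for which $f$ is finite everywhere. Note that $b'(x)=\operatorname{Var}(\theta\mid\bar r=x)/v^2-1\ge-1$.

ACC assume, for constants $\gamma,C>0$ and $\delta>1$, that
$$\theta\mid\tau^2\sim\mathcal N(0,\gamma\tau^2),\qquad \tau^2\text{ has a density asymptotic to }Cs^{-\delta}\text{ as }s\to\infty.\tag{1}$$
Their asymptotic robustness theorem states that, for fixed $n$ and each fixed $\Delta\in\mathbb R$,
$$p(\bar r+\Delta\mid\mathbf r)\to\varphi(\Delta;0,\sigma^2N/n)\qquad\text{as }|\bar r|\to\infty.\tag{2}$$

They propose two scores. *RoBAS-Full* uses (1) with half-Cauchy $\tau$ and $\gamma=\sigma^2/n$, and replaces $\sigma^2$ by $\|\mathbf e\|^2/n$. *RoBAS-EB* is
$$S_i=\big|z_i-(1-s_i^2/\bar z_{-i}^2)_+\,\bar z_{-i}\big|,\qquad s_i^2=n^{-2}\sum_{j\ne i}(z_j-\bar z_{-i})^2,$$
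where $\bar z_{-i}$ is the mean of $\mathbf z_{-i}$, and the centre is zero when $\bar z_{-i}=0$.

## 3 Guarded Bayes-Assisted Conformal Prediction

We first determine what heavy tails guarantee (§3.1) and what they leave unprotected (§3.2). We then define the guard (§3.3) and show that its rate is optimal (§3.4). Throughout, $B$ is the conformal set of the unguarded score under discussion. All proofs are in Appendix A.

### 3.1 Finite-Sample Robustness for Arbitrary Priors

For the Bayes-assisted score, define
$$\Gamma(x)=\sup_{\mathbf r:\ \bar r=x}\operatorname{gap}(B),\qquad \beta(x)=v^2\sup_{x'\ne x}\left|\frac{\log f(x')-\log f(x)}{x'-x}\right|.$$
Thus $\beta(x)$ is the supremum of the absolute averages of $b$ over segments with endpoint $x$.

**Theorem 1 (Finite-Sample Robustness).** *For every prior and every $x$,*
$$2|b(x)|\le\Gamma(x)\le\frac{2n}{n-1}\,\beta(x).\tag{3}$$
*Moreover, the following are equivalent as $|x|\to\infty$:*

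1. *$\Gamma(x)\to0$;*
2. *$b(x)\to0$;*
3. *$f(x+s)/f(x)\to1$ for every $s\in\mathbb R$;*
4. *the score limit (2) holds for every $\Delta$.*

The pointwise limit (2) therefore forces convergence of the prediction sets, uniformly over the spread of the residuals. Since $\beta\le\|b\|_\infty$, (3) also identifies the worst gap over all samples as $2\|b\|_\infty$, up to the factor $n/(n-1)$.

**Corollary 2 (Normal Scale Mixtures).** *Let $\theta\mid\tau^2\sim\mathcal N(0,\gamma\tau^2)$, where $\tau^2$ has any distribution on $[0,\infty)$. The conditions of Theorem 1 hold if and only if*
$$\log\mathbb E\big[\tau^{-1}\mathbf 1\{\tau^2>s\}\big]=o(s)\qquad\text{as }s\to\infty.$$
*Under (1), $\Gamma(x)=O(\log|x|/|x|)$.*

For example, a lognormal $\tau^2$ gives reversion, and so does a Weibull $\tau^2$ with shape below one. An exponential $\tau^2$ does not.

### 3.2 Shrinkage Scores and the Limits of Heavy Tails

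The scores above all behave like the distance to a shifted mean. The next definition lets us treat them together.

**Definition 3.** Let $\Lambda\ge1$. A *$\Lambda$-shift* is a symmetric function $t:\mathbb R^N\to\mathbb R$ that is $(\Lambda/N)$-Lipschitz in each coordinate. A real-valued score *tracks* $t$ if its values are distinct for almost every $\mathbf z$ and, for all $\mathbf z,i,j$,
$$S_i\le S_j\ \Longrightarrow\ |e_i-t|\le|e_j-t|+\frac\Lambda N\big(|e_i|+|e_j|\big).\tag{4}$$
We write $t_0=t(\mathbf z(\bar r))$ and call $\hat\theta=\bar r+t_0$ the *centre* of the score.

DTA tracks $t=0$. The other examples we need are as follows.

**Proposition 4.** *For all large $n$, each of the following scores tracks a $\Lambda$-shift of the form $t=\frac nN\,s\,g(\bar z/s)$, where $g$ and $\Lambda$ do not depend on $n$.*

*(a) The Bayes-assisted score when $\theta/v$ has a fixed prior with bounded posterior variance. Here $s=v$ and $g(x)=b(vx)/v$. This covers point masses, Gaussian priors, and (1) with $\gamma=\sigma^2/n$.*

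*(b) RoBAS-Full. Here $s=\|\mathbf e\|/n$, and $g$ is as in (a).*

*(c) RoBAS-EB. Here $s=\|\mathbf e\|/n$ and $g(x)=-x/\max(1,x^2)$.*

We use the term *RoBAS score* for (b), for (c), and for (a) with prior (1) and $\gamma=\sigma^2/n$. For these scores $g$ is bounded, continuous and odd, and $|x+g(x)|<|x|$ for $x\ne0$.

Fix $\alpha\in(0,1)$. Call an error density $p$ *regular* if it has mean zero, variance $\sigma^2$ and a finite eighth moment, and is Lipschitz near $\pm q_*$, where $\int_{-q_*}^{q_*}p=1-\alpha$ and $p(q_*)+p(-q_*)>0$. Its asymmetry is measured by
$$\kappa=\frac{p(-q_*)-p(q_*)}{p(-q_*)+p(q_*)}.$$

**Proposition 5 (Loss Without a Guard).** *Let $R_i=\vartheta\sigma/\sqrt n+\xi_i$, where the $\xi_i$ are i.i.d. with a regular density. For every RoBAS score,*
$$\sqrt n\,\big(\mathbb E|B|-\mathbb E|D|\big)\to2\kappa\sigma\,\mathbb Eg(X),\qquad X\sim\mathcal N(\vartheta,1).$$
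*If $\kappa\ne0$, the limit is positive for some $\vartheta$.*

Centred exponential errors with $\alpha=0.1$, for instance, have $\kappa=-1$. The loss occurs when the bias is comparable to the standard error, a regime that (2) does not cover.

### 3.3 Guarded Nonconformity Score

Let $a_j(x;\mathbf z)$ be the $j$th largest of the distances $|z_i-x|$, and put $Q=a_{k+1}(\bar z;\mathbf z)$. Fix a tolerance $\varepsilon\in(0,1]$. For $\rho\ge0$ and an integer $1\le j\le\min(k,\,n-k,\,1/\varepsilon)$, define
$$L=\min_{|x-\bar z|\le\rho}a_{k+1+j}(x;\mathbf z),\qquad U=\max_{|x-\bar z|\le\rho}a_{k+1-j}(x;\mathbf z).$$
Call the pair $(\rho,j)$ *safe* if
$$U\le(1+\varepsilon)L\qquad\text{and}\qquad\rho\le j\varepsilon L.\tag{5}$$
The first condition says that moving the centre by up to $\rho$ costs little width, with $j$ ranks to spare. The second requires more spare ranks for longer moves, so that no single observation has much influence on the permitted distance.

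Let $w(\mathbf z)$ be the largest $\rho$ in a safe pair, or zero if there is none. Given a real-valued score $S$ and a $\Lambda$-shift $t$, set
$$h=\operatorname{median}(-w,t,w),\qquad W=\{x:\ |x-\bar z-h|\le(1+\varepsilon)Q\}.$$
The *guarded score* equals $S_i$ if $z_i\in W$ and $+\infty$ otherwise. We denote its conformal set by $G$, and write $u_\alpha=\Phi^{-1}(1-\alpha/2)$.

**Theorem 6 (Uniform Robustness of the Guarded Score).** *The set $G$ has coverage at least $1-k/N$ under exchangeability. It also has the following properties.*

*(a) Width. If $n>\max(3,\Lambda)$, then for every $\mathbf r\in\mathbb R^n$,*
$$|G|\le\operatorname{diam}G\le\Big(1+\frac{3\varepsilon}2\Big)\frac{n(n+1)}{(n-3)(n-\Lambda)}\,|D|.\tag{6}$$

*(b) Reversion. Let $S$ be a Bayes-assisted score satisfying the conditions of Theorem 1, and let $t=\frac nNb(\bar z)$. Then*
$$\operatorname{gap}(G)\le\frac{2N}{n-1}\Big(\beta(\bar r)+\sup_{|x-\bar r|\le3\|b\|_\infty/(n\varepsilon)}|b(x)|\Big),$$
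*and the right side tends to zero as $|\bar r|\to\infty$.*

*(c) Efficiency. Fix $\alpha,\sigma,\Lambda$, and let $\varepsilon=\varepsilon_n\to0$ with $n^{3/4}\varepsilon_n\to\infty$. For each large $n$, let $S$ track $t$ and let the residuals be i.i.d. $\mathcal N(\theta_n,\sigma^2)$. If $\mathbb Et_0^4=O(n^{-2})$, then $\mathbb P(G=B)\to1$ and*
$$\mathbb E|G|=\mathbb E|B|+o(1/n)=\mathbb E|D|-\frac{u_\alpha}\sigma\Big\{\frac{\sigma^2}n-\mathbb E(\hat\theta-\theta_n)^2\Big\}+o(1/n).\tag{7}$$

Part (a) makes no assumption on the data or on the score $S$. In particular, it needs no heavy tails. With $\varepsilon_n$ as in (c), the factor in (6) is at most $1+2\varepsilon_n$ for large $n$.

For RoBAS scores $g$ is bounded, so the moment condition in (c) holds for every sequence $\theta_n$. Hence (7) is uniform in $\theta$, and the prior-averaged widths of $G$ and $B$ also differ by $o(1/n)$. At $\theta=0$, both sets improve on DTA by
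$$\frac{u_\alpha\sigma}n\big\{1-\mathbb E(X+g(X))^2\big\}+o(1/n),\qquad X\sim\mathcal N(0,1),$$
and the constant in braces is positive.

### 3.4 Optimality of the Guard

In this subsection, a *procedure* is any jointly measurable, possibly randomised map from $\mathbf r$ to subsets of $\mathbb R$. It is *valid* if its coverage is at least $1-k/N$, the coverage of DTA, for all i.i.d. residuals with a density.

**Theorem 7 (Price of Robustness).** *For $\alpha\in(0,1)$ and $\eta>0$, there are $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$, $\theta\in\mathbb R$ and $\sigma>0$. There is a density $p$, symmetric about $\theta$ and satisfying $|p/\varphi(\cdot\,;\theta,\sigma^2)-1|\le n^{-1/4}$, such that every valid procedure $A$ obeys*
$$\mathbb E_{\mathcal N(\theta,\sigma^2)}\big[|D|-|A|\big]\ge\frac{\eta\sigma}n\quad\Longrightarrow\quad\mathbb E_p|A|\ge\big(1+cn^{-3/4}\big)\,\mathbb E_p|D|.$$

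Suppose a valid procedure is never more than $1+o(n^{-3/4})$ times as wide as DTA, even if only in expectation under i.i.d. sampling. Then its gain is at most $o(\sigma/n)$, uniformly over Gaussian distributions. Theorems 6 and 7 thus locate the threshold at $n^{-3/4}$, with no logarithmic gap. A tolerance of larger order allows asymptotically all of the gain, and one of smaller order allows none.

## 4 Related Work

**Bayes-assisted prediction.** The closest results are those of ACC and of Shen et al. (2026). The latter study a particular gated empirical Bayes score. They show that, for each fixed sample of sufficient size, its endpoints approach those of DTA as the conflict grows (their Corollary 2.5). They also show that the expected absolute difference in length is $o(n^{-1/2})$ for symmetric unimodal errors with finite variance (their Theorem 2.3). Theorem 1 covers all priors and is uniform over samples, while (6) holds on every dataset at the optimal rate. Our analysis through pairwise score comparisons follows Bersson and Hoff (2024) and ACC.

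**Robust Bayes.** Conditions under which a posterior discards a conflicting prior go back to Dawid (1973) and Pericchi and Smith (1992). Kumar and Magnus (2013) characterise $b(x)\to0$ under regularity assumptions on the prior. The new content of Theorem 1 is its link to conformal sets. Cortinovis and Caron (2024) prove boundedness and reversion for parametric confidence regions. Optimising at a prior subject to a worst-case constraint is due to Hodges and Lehmann (1952), and clipping the Bayes shift to Efron and Morris (1971).

**Selection and stability.** Yang and Kuchibhotla (2021), Liang et al. (2024) and Hegazy et al. (2025) study how to select among conformal sets while controlling coverage. The spare ranks in (5) adapt the idea of distance to instability from differential privacy (Nissim et al., 2007; Dwork and Lei, 2009). The exponent $3/4$ is that of the remainder in the quantile representation of Bahadur (1966). The lower bound combines a Neyman–Pearson decomposition of length, in the spirit of Pratt (1961), with a standard two-point perturbation argument.

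## 5 Discussion

Heavy tails protect a Bayes-assisted set against extreme conflict in the mean. The guard protects it against every feature of the sample, including skewness and a misspecified scale, at the smallest order of cost compatible with using the prior.

The width bound holds in finite samples, but the efficiency and optimality results are asymptotic, and we have not evaluated the method numerically. The set $G$ need not be an interval. Its convex hull also satisfies (6), though we do not claim (7) for the hull. Finally, the density in Theorem 7 varies on the scale $n^{-1/2}$, so a guarantee required only in expectation over smooth densities might cost less.

## References

- Ashouritaklimi, K., Cortinovis, S. and Caron, F. (2026). Robust Bayes-assisted conformal prediction. *ICML*. arXiv:2607.04236.
- Bahadur, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* 37.
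- Bersson, E. and Hoff, P. D. (2024). Optimal conformal prediction for small areas. *J. Surv. Stat. Methodol.* 12.
- Cortinovis, S. and Caron, F. (2024). Bayes-assisted confidence regions: focal point estimator and bounded-influence priors. arXiv:2410.20169.
- Dawid, A. P. (1973). Posterior expectations for large observations. *Biometrika* 60.
- Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. *STOC*.
- Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I. *JASA* 66.
- Hegazy, M., Aolaritei, L., Jordan, M. I. and Dieuleveut, A. (2025). Valid selection among conformal sets. arXiv:2506.20173.
- Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* 23.
- Hoff, P. (2023). Bayes-optimal prediction with frequentist coverage control. *Bernoulli* 29.
- Kumar, K. and Magnus, J. R. (2013). A characterization of Bayesian robustness for a normal location parameter. *Sankhyā B* 75.
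- Liang, R., Zhu, W. and Barber, R. F. (2024). Conformal prediction after data-dependent model selection. arXiv:2408.07066.
- Nissim, K., Raskhodnikova, S. and Smith, A. (2007). Smooth sensitivity and sampling in private data analysis. *STOC*.
- Pericchi, L. R. and Smith, A. F. M. (1992). Exact and approximate posterior moments for a normal location parameter. *JRSS B* 54.
- Pratt, J. W. (1961). Length of confidence intervals. *JASA* 56.
- Shen, J., Pan, Z. and Xia, Y. (2026). Robust empirical Bayes for subgroup conformal prediction. arXiv:2612.41729.
- Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Yang, Y. and Kuchibhotla, A. K. (2021). Selection and aggregation of conformal prediction sets. arXiv:2104.13871.

## Appendix A: Proofs

### A.1 Auxiliary Results

Each $a_j$ is 1-Lipschitz in $x$. Adding a point to a sample gives the interlacing inequalities
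$$a_{j+1}(x;\mathbf z)\le a_j(x;\mathbf r)\le a_j(x;\mathbf z).\tag{8}$$
Put $q=a_k(\bar r;\mathbf r)$ and $\psi(y)=|e_N|-a_k(\bar z;\mathbf r)$, so that $D=\{\psi\le0\}$. We have $e_N=\frac nN(y-\bar r)$ and $\bar z-\bar r=e_N/n$. Hence $\psi(\bar r)=-q$, and $\psi$ increases at a rate between $(n-1)/N$ and $1$ as $y$ moves away from $\bar r$. It follows that $D$ is an interval with $|D|\ge2q$, and that for $\zeta\ge0$,
$$\{\psi<-\zeta\}\subseteq A\subseteq\{\psi\le\zeta\}\ \Longrightarrow\ \operatorname{gap}(A)\le\frac{N\zeta}{n-1}.\tag{9}$$

**Lemma 8 (Pairwise comparisons).** *Let $b_{ij}$ be the average of $b$ over the segment between $\bar z_{-i}$ and $\bar z_{-j}$. The Bayes-assisted score satisfies*
$$S_i\le S_j\iff\big|e_i-\tfrac nNb_{ij}\big|\le\big|e_j-\tfrac nNb_{ij}\big|.$$

*Proof.* As ACC observe, $S_i=-p(\mathbf z)/p(\mathbf z_{-i})$ orders the indices as $p(\mathbf z_{-i})$ does. The vector $\mathbf z_{-i}$ has mean $\bar z-e_i/n$ and centred sum of squares $\|\mathbf e\|^2-\frac Nne_i^2$. Using $(\log f)'=nb/\sigma^2$,
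$$\sigma^2\log\frac{p(\mathbf z_{-i})}{p(\mathbf z_{-j})}=\frac N{2n}(e_i^2-e_j^2)-(e_i-e_j)b_{ij}=\frac N{2n}\Big\{\big(e_i-\tfrac nNb_{ij}\big)^2-\big(e_j-\tfrac nNb_{ij}\big)^2\Big\}.\qquad\square$$

**Lemma 9 (The window).**

*(a) We have $|h|\le w\le Q$ and $a_{k+1}(\bar z+h;\mathbf z)\le(1+\varepsilon)Q$. If $w>0$, then also $a_k(\bar z;\mathbf z)\le(1+\varepsilon)Q$.*

*(b) The guarded score rejects every point outside $W$. It rejects exactly $k$ indices if the $S_i$ are distinct. If every point accepted by $S$ lies in $W$, the two scores accept the same indices.*

*(c) If $\mathbf z$ and $\mathbf z'$ differ in one coordinate, then $w(\mathbf z')\ge w(\mathbf z)-\max\{|\bar z-\bar z'|,\ \varepsilon Q(\mathbf z)\}$.*

*Proof.* (a) A safe pair has $\rho\le j\varepsilon L\le L\le Q$. Since $L$ and $U$ are continuous in $\rho$, the largest safe $\rho$ is attained. The claims are immediate if $w=0$. Otherwise, take a safe pair $(w,j)$. For $|x-\bar z|\le w$ we then have $a_{k+1}(x;\mathbf z)\le a_k(x;\mathbf z)\le U\le(1+\varepsilon)Q$.

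(b) By (a), at most $k$ guarded scores are infinite, which gives the first two claims. Under $S$, every rejected index has a strictly larger score than every accepted index. Raising the scores of rejected indices therefore changes no decision.

(c) Suppose $w(\mathbf z)>0$, and let $(\rho,j)$ be safe for $\mathbf z$ with $\rho=w(\mathbf z)$. Put $\rho'=\rho-\max\{|\bar z-\bar z'|,\varepsilon L\}$. As $L\le Q(\mathbf z)$, it suffices to show $w(\mathbf z')\ge\rho'$, and we may assume $\rho'>0$. Then $0<\rho'\le(j-1)\varepsilon L$, so $j\ge2$.

The interval of radius $\rho'$ about $\bar z'$ lies in the interval of radius $\rho$ about $\bar z$. By (8),
$$a_{k+j}(x;\mathbf z')\ge a_{k+1+j}(x;\mathbf z),\qquad a_{k+2-j}(x;\mathbf z')\le a_{k+1-j}(x;\mathbf z).$$
So the quantities attached to $(\rho',j-1)$ and $\mathbf z'$ satisfy $L'\ge L$ and $U'\le U$. This pair is therefore safe. $\square$

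**Lemma 10 (Comparison with DTA).** *Fix $y$ and $\zeta\ge0$. Suppose that $S_i\le S_j$ implies $|e_i|\le|e_j|+\zeta$ whenever $N\in\{i,j\}$. Put $h_*=|h|\,\mathbf 1\{|h|>\varepsilon Q\}$. Then*
$$\psi(y)<-\zeta\ \Rightarrow\ y\in B\ \Rightarrow\ \psi(y)\le\zeta,$$
$$\psi(y)<-\zeta-h_*\ \Rightarrow\ y\in G\ \Rightarrow\ \psi(y)\le\zeta+2h_*.$$

*Proof.* If $\psi(y)<-\zeta$, then $k$ calibration indices have $|e_i|>|e_N|+\zeta$, and hence $S_i>S_N$. If $y\in B$, then $k$ calibration indices have $S_i\ge S_N$, and hence $|e_i|\ge|e_N|-\zeta$. This proves the first line.

Let $\psi(y)<-\zeta-h_*$. Then $y\in B$, so it is enough to show $y\in W$. Since $y\in D$, we have $|e_N|\le Q$, which settles the case $h_*=0$. If $h_*>0$, then $w>0$, and (8) and Lemma 9(a) give $|e_N-h|\le a_k(\bar z;\mathbf r)\le(1+\varepsilon)Q$.

For the last implication, we claim that at least $N-k$ indices satisfy both $z_i\in W$ and $|e_i|\le Q+2h_*$. If $h_*=0$, take those with $|e_i|\le Q$. Otherwise take those with $|e_i-h|\le a_{k+1}(\bar z+h;\mathbf z)$, a quantity bounded by both $(1+\varepsilon)Q$ and $Q+|h|$. If $y\in G$, one of these indices has $S_i\ge S_N$. Thus $|e_N|\le Q+2h_*+\zeta$, and $Q\le a_k(\bar z;\mathbf r)$ by (8). $\square$

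**Lemma 11 (Approximation by intervals).** *Let $S$ track a $\Lambda$-shift. There is $K$, depending only on $\Lambda$, such that the following hold for $n\ge K$. Put $\Delta_1=K(|t_0|+q/n)$, $\Delta_2=K(|t_0|+q)/n$ and $\hat q=a_k(\hat\theta;\mathbf r)$. Then*
$$\{y:|y-\bar r|<q-\Delta_1\}\subseteq A\subseteq\{y:|y-\bar r|\le q+\Delta_1\},\qquad A\in\{D,B,G\},\tag{10}$$
$$\{y:|y-\hat\theta|<\hat q-\Delta_2\}\subseteq B\subseteq\{y:|y-\hat\theta|\le\hat q+\Delta_2\}.\tag{11}$$

*Proof.* Implied constants depend only on $\Lambda$. Put $d_i=|e_i-t|$. Substituting $|e_i|\le d_i+|t|$ in (4) and taking $N\ge2\Lambda$ gives
$$S_i\le S_j\ \Longrightarrow\ d_i\le d_j+\frac{4\Lambda}N\big(\min(d_i,d_j)+|t|\big).\tag{12}$$
We have $|t-t_0|\le\Lambda|y-\bar r|/N$. When $N\in\{i,j\}$, the last term of (12) is therefore $O((|y-\bar r|+|t_0|)/n)$. Since $h_*\le|t|$, Lemma 10 applies with $\zeta+2h_*=O(|t_0|+|y-\bar r|/n)$. Also $\psi(y)=|y-\bar r|-q+O(|y-\bar r|/n)$. Solving for $|y-\bar r|$ yields (10) for large $n$.

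By (10) and $\hat q\le q+|t_0|$, both $B$ and the left side of (11) lie in a region where $|y-\bar r|=O(q+|t_0|)$. In this region $d_i=|z_i-\hat\theta|+O((q+|t_0|)/n)$ for all $i$. So, for pairs containing $N$, $S_i\le S_j$ implies $|z_i-\hat\theta|\le|z_j-\hat\theta|+\Delta_2$. Counting indices as in the first paragraph of the proof of Lemma 10 gives (11). $\square$

The next lemma is a local form of Bahadur's representation. We include the proof because we need it without a logarithmic factor.

**Lemma 12 (Local quantiles).** *Fix $\alpha$, let $\xi_1,\dots,\xi_n$ be i.i.d. with a regular density, and write $a_j(x)=a_j(x;\boldsymbol\xi)$. Then $\sqrt n\,(a_k(0)-q_*)$ has bounded fourth moments, and for each $M>0$,*
$$\sup_{|x|\le M/\sqrt n,\ |j|\le n^{1/4}}\big|a_{k+j}(x)-a_k(0)-\kappa x\big|=O_P(n^{-3/4}).$$

*Proof.* There are $c,K,s_0>0$ for which Hoeffding's inequality gives $\mathbb P(|a_k(0)-q_*|>s)\le2e^{-cns^2}$ when $K/n\le s\le s_0$. Moreover, $\mathbb Ea_k(0)^8\le n\,\mathbb E\xi_1^8/k=O(1)$. By Cauchy–Schwarz, deviations beyond $s_0$ contribute exponentially little to the fourth moment. This proves the first claim.

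If $F_n$ is the empirical distribution function of $n$ uniform variables, then $(F_n(u)-u)/(1-u)$ is a martingale. Doob's inequality gives
$$\mathbb E\sup_{u\le u_0}(F_n(u)-u)^2\le\frac{4u_0}{n(1-u_0)}.$$
Let $F$ be the distribution function of $\xi_1$. Apply this bound to the uniform variables $\pm(F(\xi_i)-F(x_0))\bmod1$, for $x_0=\pm q_*$ and $u_0=O(n^{-1/2})$. For $H(x,s)=n^{-1}\#\{i:|\xi_i-x|>q_*+s\}$ and $p_*=p(q_*)+p(-q_*)$, we obtain
$$H(x,s)=H(0,0)-p_*(s-\kappa x)+O_P(n^{-3/4}),$$
uniformly over $|x|,|s|\le M'/\sqrt n$, for any fixed $M'$.

Now $a_{k+j}(x)\le q_*+s$ if and only if $H(x,s)<(k+j)/n$. We have $(k+j)/n=\alpha+O(n^{-3/4})$ and $H(0,0)=\alpha+O_P(n^{-1/2})$. Monotonicity in $s$ then gives, uniformly in $x$ and $j$,
$$a_{k+j}(x)=q_*+\kappa x+\frac{H(0,0)-\alpha}{p_*}+O_P(n^{-3/4}).$$
Subtracting the case $x=0$, $j=0$ completes the proof. $\square$

Let $\phi$ be the standard normal density and write $\Phi(A)=\int_A\phi$. Put $u_n=\Phi^{-1}(1-k/(2N))=u_\alpha+O(1/n)$, $I=[-u_n,u_n]$ and $\omega=1-\phi/\phi(u_n)$. As $\omega\le0$ exactly on $I$, we may define
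$$\mathcal E(A)=\int\omega\,(\mathbf 1_A-\mathbf 1_I)=\int_{A\triangle I}|\omega|\ge0.$$
Expanding $\omega$ shows that every measurable $A$ satisfies
$$|A|=2u_n+\mathcal E(A)+\frac{\Phi(A)-(1-k/N)}{\phi(u_n)}.\tag{13}$$

**Lemma 13 (Moments of the excess length).** *Fix $\alpha$ and $\Lambda$. Let the residuals be i.i.d. $\mathcal N(0,1)$, and let $S$ track a $\Lambda$-shift with $\mathbb Et_0^4=O(n^{-2})$. Then $Z_n=\sqrt n\,(|\bar r|+|q-u_n|+\Delta_1)$ has bounded fourth moments. There is a constant $K$ such that, for large $n$ and $A\in\{D,B,G\}$,*
$$A\triangle I\subseteq\big\{x:\big||x|-u_n\big|\le Z_n/\sqrt n\big\},\qquad n\mathcal E(A)\le KZ_n^2.$$

*Proof.* The moment bound follows from Lemma 12 and $|q-a_k(0;\mathbf r)|\le|\bar r|$. The inclusion follows from (10). The last bound holds because $\omega$ is Lipschitz, uniformly in $n$, and vanishes at $\pm u_n$. $\square$

### A.2 Proofs of Section 3.1

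**Proof of Theorem 1.** Since $\bar z_{-N}=\bar r$, we have $|b_{iN}|\le\beta(\bar r)$. By Lemma 8, Lemma 10 applies with $\zeta=2n\beta(\bar r)/N$. The upper bound in (3) follows from (9).

For the lower bound, take all $r_i=x$, so that $D=\{x\}$. For $y=x+u$, Lemma 8 says that $S_N\le S_i$ if and only if $(n-1)u^2-2nu\,b_{iN}\le0$. Here $b_{iN}$ is the average of $b$ between $x$ and $x+u/n$. Since $b'\ge-1$, we have $u\,b_{iN}\ge u\,b(x)-u^2/(2n)$, and hence
$$(n-1)u^2-2nu\,b_{iN}\le nu\,(u-2b(x)).$$
Thus $x+2b(x)\in B$, and $\operatorname{gap}(B)\ge2|b(x)|$.

*Conditions 1 and 2.* The lower bound shows that 1 implies 2. Under condition 2, $b$ is bounded, and for any $\eta>0$ we have $|b|\le\eta$ outside some $[-M,M]$. For $|x|>M$ this gives $\beta(x)\le\eta+2M\|b\|_\infty/(|x|-M)$. So $\beta(x)\to0$, and condition 1 follows.

*Condition 2 implies 3.* Integrate $(\log f)'=b/v^2$.

*Condition 3 implies 2 and 4.* We use the generating-function argument of ACC. For every $s$,
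$$\mathbb E\big[e^{s(\theta-x)/v^2}\mid\bar r=x\big]=e^{s^2/(2v^2)}\,\frac{f(x+s)}{f(x)}\to e^{s^2/(2v^2)}.$$
So the posterior law of $\theta-x$ converges to $\mathcal N(0,v^2)$, together with all its moments. This gives $b\to0$ and $b'\to0$. Integrating the bounded continuous function $\varphi(\Delta;\cdot\,,\sigma^2)$ against this law gives (2).

*Condition 4 implies 3.* Define $\tilde f$ as $f$, with variance $\sigma^2/N$ in place of $v^2$. Multiplying normal densities gives
$$p(\bar r+\Delta\mid\mathbf r)=\varphi(\Delta;0,\sigma^2N/n)\,\frac{\tilde f(\bar r+\Delta/N)}{f(\bar r)}.$$
So (2) implies both $\tilde f(x+s)/f(x)\to1$ and $\tilde f(x+s)/f(x+s)\to1$. Dividing one by the other gives condition 3. $\square$

**Proof of Corollary 2.** Put $V=v^2+\gamma\tau^2$ and $T(s)=\mathbb E[V^{-1/2}\mathbf 1\{V>s\}]$. The stated condition is equivalent to $\log T(s)=o(s)$. By symmetry, take $x>0$. Differentiating $f(x)=\mathbb E\varphi(x;0,V)$ gives
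$$b(x)=-v^2x\,\mathbb E[V^{-1}\mid x],\qquad\frac d{dx}\mathbb E[V^{-1}\mid x]=-x\operatorname{Var}(V^{-1}\mid x),$$
where we condition on $\bar r=x$. Thus $|b(x)|/x$ is nonincreasing, and
$$v^2\log\frac{f(0)}{f(x)}=\int_0^x|b|\ge\frac{x\,|b(x)|}2.$$
It follows that $b(x)\to0$ if and only if $\log f(x)=o(x)$. For every $M>0$, splitting according to the size of $V$ gives
$$e^{-x/(2M)}\,T(Mx)\le\sqrt{2\pi}\,f(x)\le v^{-1}e^{-x/2}+T(x).$$
Both $f$ and $T$ are bounded above, so $\log f(x)=o(x)$ if and only if $\log T(x)=o(x)$.

Under (1), the density of $1/V$ at $\nu$ is asymptotic to a positive multiple of $\nu^{\delta-2}$ as $\nu\downarrow0$. Rescaling $\nu$ by $x^{-2}$ gives $\mathbb E[V^{-j-1/2}e^{-x^2/(2V)}]\asymp x^{1-2\delta-2j}$ for $j=0,1,2$. Hence $\mathbb E[V^{-j}\mid x]\asymp x^{-2j}$, and
$$b(x)=O(|x|^{-1}),\qquad b'(x)=O(x^{-2}).\tag{14}$$
Consider a segment of length $l$ with endpoint $x$. If $l\le|x|/2$, the average of $b$ over it is $O(1/|x|)$. Otherwise the segment lies in $[-3l,3l]$, and the average is $O(\log l/l)$. So $\beta(x)=O(\log|x|/|x|)$, and (3) applies. $\square$

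### A.3 Proofs of Section 3.2

**Proof of Proposition 4.** Put $J(x,s)=s\,g(x/s)$. In case (a), $s$ is constant and $g'$ is bounded, because $1+g'$ is the posterior variance of $\theta/v$. By (14), this includes prior (1).

In cases (b) and (c), both $g(x)$ and $(1+|x|)g'(x)$ are bounded, by (14) and by inspection respectively. The partial derivatives of $J$ are $g'(x/s)$ and $g(x/s)-(x/s)g'(x/s)$. So $J$, extended by $J(x,0)=0$, is Lipschitz on $\mathbb R\times[0,\infty)$.

Each of $\bar z$, $\bar z_{-i}$, $s$ and $s_i$ is $(1/n)$-Lipschitz in every coordinate of $\mathbf z$. Hence $t=\frac nNJ(\bar z,s)$ is a $\Lambda$-shift for a fixed $\Lambda$.

In (a) and (b), all indices use the same value of $\sigma$, so Lemma 8 applies with $b=J(\cdot\,,s)$. (If $\mathbf e=0$, (4) is trivial.) Since $|\bar z_{-i}-\bar z|=|e_i|/n$, we have $|\frac nNb_{ij}-t|=O((|e_i|+|e_j|)/n)$, which gives (4).

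In (c), $\frac nNS_i=|e_i-t_i|$ with $t_i=\frac nNJ(\bar z_{-i},s_i)$. We have $0\le s-s_i\le(s^2-s_i^2)^{1/2}=\sqrt{N/n}\,|e_i|/n$. So $|t_i-t|=O(|e_i|/n)$, which again gives (4).

Finally, a tie $S_i=S_j$ with $i\ne j$ implies one of two equations of the form $e_i\pm e_j=\chi_\pm(\mathbf z)$, where $\chi_\pm$ is $O(1/n)$-Lipschitz in $z_i$. The left side has slope at least $1-2/N$ in $z_i$. For large $n$, each equation therefore has at most one solution in $z_i$, and ties form a null set. $\square$

**Proof of Proposition 5.** The central limit theorem shows that $\sqrt n\,t_0$ converges in distribution to $\sigma g(X)$. Apply (11) to $B$ and to $D$, and then Lemma 12 to the $\xi_i$. This gives
$$|B|-|D|=2(\hat q-q)+O_P(1/n)=2\kappa t_0+O_P(n^{-3/4}).$$
By (10), $\big||B|-|D|\big|\le4\Delta_1$. Since $|t_0|\le s\|g\|_\infty$, the sequence $\sqrt n\,\Delta_1$ is bounded in $L^2$, so the expectations converge. The function $\vartheta\mapsto\mathbb Eg(X)$ is odd. It is not identically zero, by completeness of the normal location family, so it takes both signs. $\square$

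### A.4 Proofs of Section 3.3

**Proof of Theorem 6.** The window is a symmetric function of $\mathbf z$. The guarded score is therefore permutation-equivariant, which gives coverage.

*(a)* Let $y\in G$. By Lemma 9(a,b), $|e_N-h|\le(1+\varepsilon)Q$ and $|e_N|\le3Q$. By (8),
$$Q\le a_k(\bar z;\mathbf r)\le q+|e_N|/n\le q+3Q/n.$$
Hence $Q\le\bar Q:=nq/(n-3)$.

Take a second point $y'\in G$ and mark its quantities with primes. The median is 1-Lipschitz in the maximum norm. Applying Lemma 9(c) in both directions gives
$$|h-h'|\le\max\{|t-t'|,|w-w'|\}\le\frac\Lambda N|y-y'|+\varepsilon\bar Q.$$
Consequently,
$$\frac nN|y-y'|=|e_N-e_N'|\le2(1+\varepsilon)\bar Q+|h-h'|\le(2+3\varepsilon)\bar Q+\frac\Lambda N|y-y'|.$$
Rearranging and using $2q\le|D|$ proves (6).

*(b)* The proof of Theorem 1 shows that $b$, $b'$ and $\beta$ tend to zero at infinity. In particular, $b$ is bounded and Lipschitz, so $t$ is a $\Lambda$-shift for some $\Lambda$. As in that proof, Lemma 10 applies with $\zeta=2\beta(\bar r)$.

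Let $y\in G\cup D$, so that $|e_N|\le3Q$. If $h_*>0$, then $\varepsilon Q<h_*\le|b(\bar z)|\le\|b\|_\infty$. This gives $|\bar z-\bar r|=|e_N|/n\le3\|b\|_\infty/(n\varepsilon)$. So on $G\cup D$, $h_*$ is bounded by the supremum in the statement. Lemma 10 and (9) give the bound.

*(c)* Standardising the data preserves Definition 3 and the construction of $W$. We may thus assume $\theta_n=0$ and $\sigma=1$. Write $a=a_k(0;\mathbf r)=u_\alpha+O_P(n^{-1/2})$, and note that $\kappa=0$.

*Step 1: the guard is rarely active.* By (10), only candidates with $|y-\bar r|\le q+\Delta_1$ matter. All estimates in this step are uniform over these candidates. Both $\bar z$ and $t$ are $O_P(n^{-1/2})$.

Fix $M>0$, and put $\rho=M/\sqrt n$ and $j=\lceil2\rho/(u_\alpha\varepsilon_n)\rceil$. Then $j=o(n^{1/4})$ and $j\varepsilon_n\to0$, so $j$ is in the permitted range for large $n$. By (8) and Lemma 12, each of
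$$L,\qquad U,\qquad Q,\qquad a_{k+1}(\bar z+t;\mathbf z)$$
equals $a+O_P(n^{-3/4})=a+o_P(\varepsilon_n)$. So $(\rho,j)$ is safe with probability tending to one. As $M$ is arbitrary, $h=t$ for all these candidates with probability tending to one.

Suppose $S$ accepts index $i$. Then $S_i\le S_l$ for one of the at least $N-k$ indices $l$ with $|e_l-t|\le a_{k+1}(\bar z+t;\mathbf z)$. By (12), uniformly over accepted $i$,
$$|e_i-t|\le a_{k+1}(\bar z+t;\mathbf z)+O_P(1/n)=Q+o_P(\varepsilon_n).$$
With probability tending to one, all points accepted by $S$ therefore lie in $W$. Lemma 9(b) gives $\mathbb P(G=B)\to1$.

*Step 2: expected widths.* The sets $D$, $B$ and $G$ all have coverage exactly $1-k/N$, by the absence of ties and Lemma 9(b). So (13) gives $\mathbb E|A|=2u_n+\mathbb E\mathcal E(A)$ for each of them. By Lemma 13, the variables $n\mathcal E(A)$ are bounded in $L^2$. Step 1 and Cauchy–Schwarz now give $\mathbb E|G|-\mathbb E|B|=o(1/n)$.

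By (11) and Lemma 12, $B$ differs from $[\hat\theta-a,\hat\theta+a]$ by a set of measure $O_P(n^{-3/4})$, on which $|\omega|=O_P(n^{-1/2})$. Since $\omega'(\pm u_n)=\pm u_n$, a Taylor expansion at the two endpoints gives
$$\mathcal E(B)=u_\alpha\{\hat\theta^2+(a-u_n)^2\}+o_P(1/n).$$
The same holds for $D$ with $\bar r$ in place of $\hat\theta$. Subtracting,
$$n\{\mathcal E(D)-\mathcal E(B)\}=u_\alpha\,n(\bar r^2-\hat\theta^2)+o_P(1).$$
The left side and the leading term are bounded in $L^2$, so the remainder tends to zero in $L^1$. Taking expectations proves (7). $\square$

### A.5 Proofs of Section 3.4

**Proof of Theorem 7.** By standardising, take $\theta=0$ and $\sigma=1$. Write $\mathbb E_0$ for expectation under standard normal residuals, including any independent randomisation. Let $A$ be valid with $\mathbb E_0[|D|-|A|]\ge\eta/n$. Validity and (13) give
$$n\,\mathbb E_0[\mathcal E(D)-\mathcal E(A)]\ge\eta.$$

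*Step 1: the gain arises near $\pm u_n$.* For $M>0$, let
$$T=\{x:\ u_n-M/\sqrt n\le|x|\le u_n+M_n/\sqrt n\},$$
where $M_n>0$ is chosen so that $\int_T\omega=0$. Since $\omega'(u_n)\to u_\alpha>0$, we have $M_n\to M$. Define
$$Y=n\int_T\omega\,(\mathbf 1_D-\mathbf 1_A)=n\int_{(D\triangle I)\cap T}|\omega|-n\int_{(A\triangle I)\cap T}|\omega|.$$
Apply Lemma 13 with $t=0$. For large $n$ we have $D\triangle I\subseteq T$ unless $Z_n>M/2$. Hence
$$\mathbb E_0Y\ge\eta-K\,\mathbb E_0\big[Z_n^2\mathbf 1\{Z_n>M/2\}\big]\ge\eta-\frac{4K\,\mathbb E_0Z_n^4}{M^2}.$$
Fix $M=M(\alpha,\eta)$ so that $\mathbb E_0Y\ge\eta/2$. Both $|T|$ and $\sup_T|\omega|$ are $O(n^{-1/2})$, so $|Y|\le K_1$. Here and below, constants depend only on $\alpha$ and $\eta$.

*Step 2: a perturbation that is hard to detect.* For $\lambda>0$, put
$$p=\phi+\lambda n^{1/4}\,\omega\,\mathbf 1_T.$$
This function is symmetric and integrates to one. It satisfies
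$$|p/\phi-1|\le K_2\lambda n^{-1/4},\qquad\int\frac{(p-\phi)^2}\phi\le\frac{K_2\lambda^2}n.$$
Take $\lambda\le1/K_2$, so that $p$ is a density with the stated bound. The likelihood ratio $\ell$ of the $n$ calibration residuals satisfies $\mathbb E_0(\ell-1)^2\le e^{K_2\lambda^2}-1$. Fix $\lambda$ small enough that $K_1(e^{K_2\lambda^2}-1)^{1/2}\le\eta/4$. Cauchy–Schwarz and Lemma 13 then give
$$\mathbb E_pY\ge\eta/4,\qquad\mathbb E_p\mathcal E(D)=O(1/n),\qquad\mathbb E_p|D|=O(1).$$
The density $p$ does not depend on $A$.

*Step 3: validity under $p$ forces extra width.* Under $p$, the coverage of $D$ is exactly $1-k/N$, and that of $A$ is at least as large. Therefore
$$0\le\mathbb E_p\int p\,(\mathbf 1_A-\mathbf 1_D)=\mathbb E_p[\Phi(A)-\Phi(D)]-\lambda n^{-3/4}\,\mathbb E_pY.$$
Insert this in (13) and use $\mathcal E(A)\ge0$:
$$\mathbb E_p\big[|A|-|D|\big]\ge\frac{\lambda\eta}{4\phi(u_n)}\,n^{-3/4}-O(1/n).$$
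Since $\mathbb E_p|D|=O(1)$, the claim follows for all large $n$. $\square$
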